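# How Long It Takes to Learn to Impersonate

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice recognizes Bob by means of a key that they share. Eve listens to their conversation and hopes, at a moment of her choosing, to produce Bob's next message herself. How long must she listen if she wants to be within statistical distance $\varepsilon$ of Bob with probability $1-\delta$? Which property of the key determines the answer? Naor and Rothblum formalized this task as *learning adaptively changing distributions*. For $N$ possible keys they proved an upper bound of $O(\log N/(\delta^2\varepsilon^2))$ rounds and a lower bound of $\Omega(1/\delta+\log N/\varepsilon)$. Hirahara and Nanashima later obtained $O(\log N/(\delta\varepsilon^2))$.

In this work we determine the number of rounds for every distribution of the key, up to constant factors in the number of rounds and in $\delta$. For $N$ keys the worst case is
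$$\Theta\left(\frac1{\varepsilon^2}\log\binom{N+\lceil1/\delta\rceil}{N}\right).$$
In general the answer is given by an explicit functional of the key distribution, and it can be polynomially smaller than the bound given by Shannon entropy. We also show that a polynomial-time Eve can attain our bound against every efficient Bob if and only if almost one-way functions do not exist.

## 1 Introduction

Ali Baba had to watch the forty thieves only once before he could pass for their captain at the door of the cave. More careful thieves would have said something different on each visit, chosen at random and depending only slightly on their secret. Each visit would then teach an eavesdropper a little, and he would have to decide when he had heard enough. We ask for how many visits a given secret can be made to last.

Naor and Rothblum [12] showed that it cannot last forever. Whenever Eve is unable to predict the distribution of Bob's next message, that message carries information about the key, and the key has only so much entropy. They also showed that Eve can be made efficient in the absence of almost one-way functions. Their upper and lower bounds were polynomially far apart.

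We close this gap by improving both bounds. Entropy turns out to be the right measure for long uniform keys, but not in general.

### 1.1 The Model

We use the model of [12].

**Definition 1.1.** *Adaptively Changing Distribution.* An ACD is a pair $(\mathcal G,\mathcal D)$ of randomized procedures. The generator $\mathcal G$ outputs a public state $p_0$ and a secret state $s_0$, called the *key*. In round $i\ge1$ the sampler $\mathcal D$ maps $(p_{i-1},s_{i-1})$ to $(p_i,s_i)$, using fresh private coins. Each step has finitely many possible outcomes.

We write $G$ for the distribution of the key, and $G_i$ for its distribution conditioned on $p_0,\dots,p_i$. For $s$ in the support of $G_i$, we write $D_i^s$ for the distribution of $p_{i+1}$ conditioned on $p_0,\dots,p_i$ and on $s_0=s$.

**Definition 1.2.** *Learning Algorithm.* A $T$-round learning algorithm knows $(\mathcal G,\mathcal D)$ and observes the public states one by one. After some $p_i$ of its choice, with $i\le T$, it stops and outputs a distribution $Q$. It *$(\varepsilon,\delta)$-learns* the ACD if, with probability at least $1-\delta$, the statistical distance $\Delta(Q,D_i^{s_0})$ is at most $\varepsilon$. It is *proper* if $Q$ always has the form $D_i^h$ for a key $h$.

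**Definition 1.3.** *Sample Complexity.* $T^*(G,\varepsilon,\delta)$ is the least $T$ such that every ACD with key distribution $G$ can be $(\varepsilon,\delta)$-learned in $T$ rounds.

### 1.2 Our Results

Let $g(x)=(1+x)\ln(1+x)-x\ln x$, with $g(0)=0$.

**Definition 1.4.** *Resistance.* For $0<\delta<1$, the $\delta$-resistance of a key distribution $G$ is
$$K_\delta(G)=\min_{A:\;G[A]\ge1-\delta}\ \sum_{s\in A}g\!\left(\frac{G[s]}{\delta}\right).$$

Thus we may discard keys of total weight $\delta$. A remaining key of weight $w\gg\delta$ contributes about $\ln(w/\delta)$. A remaining key of weight $w\ll\delta$ contributes about $(w/\delta)\ln(\delta/w)$.

**Theorem 1.1.** *Let $\varepsilon\le1/16$ and $\delta\le1/1000$, and let $G$ be any key distribution with $\max_sG[s]\le1-100\delta$. Then*
$$\frac{K_{500\delta}(G)}{2304\,\varepsilon^2}\ \le\ T^*(G,\varepsilon,\delta)\ \le\ \frac{16\,K_{\delta/4}(G)}{\varepsilon^2}.$$
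*The upper bound holds for all $G$ and all $\varepsilon,\delta\in(0,1)$, and a proper algorithm attains it. The lower bound holds for all algorithms.*

The upper bound is proved in Section 3 and the lower bound in Appendix A. In Appendix B we evaluate the resistance and obtain the following consequences.

**Corollary 1.1.** *Let $\varepsilon\le1/16$ and $\delta\le1/1000$.*

1. *For every $N\ge2$, the sample complexity of the uniform distribution on $N$ keys, and the maximum sample complexity over all distributions on $N$ keys, are both*
$$\Theta\left(\frac1{\varepsilon^2}\left[\frac{\ln(1+N\delta)}{\delta}+N\ln\Big(1+\frac1{N\delta}\Big)\right]\right)=\Theta\left(\frac1{\varepsilon^2}\log\binom{N+\lceil1/\delta\rceil}{N}\right).$$
2. *If $\max_sG[s]\le1-\delta$, the upper bound of Theorem 1.1 is $O(H(G)/(\delta\varepsilon^2))$, where $H$ is Shannon entropy. Otherwise no rounds are needed.*
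3. *Fix $\alpha>1$, and let $G[j]$ be proportional to $j^{-\alpha}$ for $j=1,\dots,N$, with $N\ge1/\delta$. For all small enough $\delta$, the sample complexity is $\Theta_\alpha(\delta^{-1/\alpha}\varepsilon^{-2})$.*

The table compares three cases with the earlier upper bounds described in Section 1.4.

| Key distribution | Earlier upper bound | This work |
|---|---|---|
| uniform, $N\ge\delta^{-2}$ | $O(\log N/(\delta\varepsilon^2))$ | $\Theta(\log N/(\delta\varepsilon^2))$ |
| uniform, $N=1/\delta$ | $O(N\log N/\varepsilon^2)$ | $\Theta(N/\varepsilon^2)$ |
| $G[j]\propto j^{-2}$ | $O(1/(\delta\varepsilon^2))$ | $\Theta(1/(\sqrt\delta\,\varepsilon^2))$ |

In the first row the new part is the lower bound, which was $\Omega(1/\delta+\log N/\varepsilon)$. In the other two rows the upper bound improves as well.

In Section 4 we turn to efficient learning. If almost one-way functions do not exist, every efficient ACD can be learned in polynomial time from $O(K_{\delta/64}(G)/\varepsilon^2)$ rounds, and the converse also holds. For uniform keys the ACDs in our lower bound are themselves efficient. So the formula in part 1 of Corollary 1.1 is also optimal in the computational setting.

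### 1.3 A Discussion of the Bounds

**The stopping rule.** The algorithm of [12] stops when almost all plausible keys predict nearly the same distribution, where "almost all" refers to a fixed threshold. We keep this test and let the threshold move. In each round Eve computes a bound on the failure probability that she can guarantee in the remaining time, given her present knowledge. She stops if stopping is no worse than this bound. We show that the bound does not increase in expectation while she waits. This controls the *maximum* number of rounds directly, and avoids the factor of $1/\delta$ that Markov's inequality would cost.

**The constants.** The two sides of Theorem 1.1 evaluate $K$ at different multiples of $\delta$. Rescaling $\delta$ inside $g$ changes the sum by only a constant factor. Apart from constants, the two sides therefore differ only in how much weight is discarded. This can matter when a set of weight about $\delta$ contains enormously many keys. It does not matter for the distributions in parts 1 and 3 of Corollary 1.1.

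### 1.4 Related Work

**Learning ACDs.** Naor and Rothblum [12] proved the bound $O(H/(\delta^2\varepsilon^2))$, where $H\le\log N$ is the entropy of the key. Their efficient algorithm uses $O(\log N/(\delta^2\varepsilon^4))$ rounds. The best later bound that we know of is $O(\log N/(\delta\varepsilon^2))$, due to Hirahara and Nanashima [7], whose algorithm is efficient under the same assumption. Their algorithm does not need a description of the ACD, whereas ours, like that of [12], does. Our lower bound shows that their sample complexity is optimal for $N\ge\delta^{-2}$. In [8] they give worst-case learning algorithms assuming that NP is easy on average. Qian and Zhandry [13] extend impersonation attacks to quantum secrets.

**Sequential prediction.** For an unbounded Eve, the bound $O(H/(\delta\varepsilon^2))$ follows by stopping at a random round and applying the chain rule, Pinsker's inequality and Markov's inequality. This line of argument goes back to Solomonoff [14]. Frey, Manton and Zhu [4] study the dependence on $\delta$ of high-probability regret bounds, where a prediction is made in every round.

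In the "knows what it knows" model of Li, Littman and Walsh [11], the learner may abstain. Diuk, Li and Leffler [2] showed that for $N$ probabilistic concepts $O(N\varepsilon^{-2}\log(N/\delta))$ abstentions suffice and $\Omega(N/\varepsilon^2)$ are necessary. Their upper bound applies to ACDs in which Bob answers public challenges with single bits.

**Techniques.** Our threshold is defined in the manner of a Luxemburg norm, with a concave function in place of a convex one. The comparisons between divergences in Claim 2.1 are of a standard kind; see Topsøe [15]. The efficient algorithm uses three known tools: next-bit extrapolation by inversion [9, 7], distance estimation from samples and probability values [1], and the disagreement of two posterior samples, as in query by committee [3]. The lower bound starts from the idea in [12] of keeping keys of total weight $\Theta(\delta)$ unpredictable in every round. Its analysis uses standard change-of-measure and moment arguments.

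## 2 Definitions and Notations

**Distributions.** We write $P[x]$ and $P[A]$ for the weight of a point and of a set, and $\Delta(P,Q)=\frac12\sum_x|P[x]-Q[x]|$. Entropy is measured in nats.

**The function $g$.** We have $g(x)=\ln(1+x)+x\ln(1+1/x)$, and
$$g'(x)=\ln(1+1/x)\ge\frac1{1+x},\qquad g''(x)=-\frac1{x(1+x)}.$$
So $g$ is increasing, concave and unbounded. Concavity gives $g(cx)\le cg(x)$ for $c\ge1$. It also gives $g(x)\ge x$ on $[0,1]$, since $g(1)=\ln4$. From $\ln(1+u)\le u$ we get
$$g(x)\le1+\ln(1+x),\qquad g(x)\le x\big(1+\ln(1+1/x)\big).\tag{1}$$

**Claim 2.1.**

1. *For $x>0$ and $u\ge0$,*
$$g(xu)\le g(x)+xg'(x)(u-1)-\tfrac12\min\{x,1\}(\sqrt u-1)^2.$$
2. *For distributions $P,Q$ and any $\kappa>0$, we have $\sum_y\big(\sqrt{\kappa P[y]}-\sqrt{Q[y]}\big)^2\ge\Delta(P,Q)^2$.*

*Proof.* Let $\phi(u)=g(x)+xg'(x)(u-1)-g(xu)$. Then $\phi(1)=\phi'(1)=0$, and for $u>0$,
$$\phi''(u)=\frac{x}{u(1+xu)}\ge\frac{\min\{x,1\}}{u(1+u)}\ge\frac{4\min\{x,1\}}{(1+u)^3}.$$
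The function $(u-1)^2/(2(u+1))$ and its derivative vanish at $1$, and its second derivative is $4/(1+u)^3$. Hence $\phi(u)\ge\min\{x,1\}(u-1)^2/(2(u+1))$, and this extends to $u=0$ by continuity. Part 1 follows because $(\sqrt u+1)^2\ge u+1$.

For part 2 let $c=\sum_y\sqrt{P[y]Q[y]}$. The sum in the claim equals $\kappa-2\sqrt\kappa\,c+1$, which is at least $1-c^2$. Applying Cauchy–Schwarz to $|P-Q|=|\sqrt P-\sqrt Q|(\sqrt P+\sqrt Q)$ gives $4\Delta(P,Q)^2\le(2-2c)(2+2c)$. □

**Efficient ACDs and one-way functions.** In the computational setting everything is indexed by an input length $n$. An ACD is *efficient* if $(s_0,p_0,\dots,p_t)$ can be sampled in time polynomial in $n$ and $t$.

A polynomial-time function is *one-way* if no probabilistic polynomial-time machine (PPTM) inverts it on a random input with inverse-polynomial probability for infinitely many $n$. It is *almost one-way* if no PPTM does so for all large $n$. We use the following result, in the form recalled in [12, Section 2].

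**Lemma 2.1** (Impagliazzo and Luby [10]). *Suppose that almost one-way functions do not exist. For every polynomial-time function $f$ and every polynomial $q$ there is a PPTM $\mathcal M$ such that, for uniform $x$ and all large $n$, the pairs $(x,f(x))$ and $(\mathcal M(f(x)),f(x))$ are at statistical distance at most $1/q(n)$. If we assume only that one-way functions do not exist, the same holds for infinitely many $n$.*

## 3 An Optimal Information Theoretic Learning Algorithm

We first define the moving threshold. For $\tau>0$, a distribution $w$ on keys, and $r>0$, let
$$\psi_\tau(x)=\min\Big\{x,\frac{g(x)}\tau\Big\},\qquad\Psi_\tau(w,r)=\sum_s\psi_\tau\Big(\frac{w[s]}r\Big).$$
The function $\psi_\tau$ is concave, strictly increasing and unbounded. Since $0\le\psi_\tau(x)\le x$, it is also $1$-Lipschitz. Thus $\Psi_\tau(w,r)$ is continuous and strictly decreasing in $r$, tends to infinity as $r\to0$, and is at most $1/r$.

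We define **the threshold $\rho_\tau(w)$** to be the unique $r\in(0,1]$ with $\Psi_\tau(w,r)=1$. The parameter $\tau$ will measure the time that Eve has left.

**Claim 3.1.**

1. *If $\tau\le1$ then $\rho_\tau(w)=1$.*
2. *If $\tau\ge2K_\delta(w)$ then $\rho_\tau(w)\le2\delta$.*
3. *$\rho_\tau(w)$ is a concave function of $w$.*

*Proof.* If $\tau\le1$ then $\psi_\tau(x)=x$ on $[0,1]$, so $\Psi_\tau(w,1)=1$.

For part 2, let $A$ attain the minimum in $K_\delta(w)$. Then
$$\Psi_\tau(w,2\delta)\le\frac1\tau\sum_{s\in A}g\Big(\frac{w[s]}\delta\Big)+\frac{1-w[A]}{2\delta}\le1.$$

For part 3, let $w=\sum_j\lambda_jw_j$ be a mixture, and put $r_j=\rho_\tau(w_j)$ and $r=\sum_j\lambda_jr_j$. The vector $w/r$ is a convex combination of the vectors $w_j/r_j$, with coefficients $\lambda_jr_j/r$. Concavity of $\psi_\tau$ gives $\Psi_\tau(w,r)\ge1$, that is, $\rho_\tau(w)\ge r$. □

**Theorem 3.1.** *For all $\varepsilon,\delta\in(0,1)$, every ACD with key distribution $G$ can be properly $(\varepsilon,\delta)$-learned in at most $16K_{\delta/4}(G)/\varepsilon^2$ rounds.*

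*Proof.* Put $\tau_i=2K_{\delta/4}(G)-i\varepsilon^2/8$.

**The learning algorithm $\mathcal L$.** For $i=0,1,2,\dots$:

1. Compute $\rho_i=\rho_{\tau_i}(G_i)$.
2. If some $h$ in the support of $G_i$ satisfies $\Pr_{s\sim G_i}[\Delta(D_i^s,D_i^h)>\varepsilon]\le2\rho_i$, output $D_i^h$ and stop.
3. Otherwise observe $p_{i+1}$.

By Claim 3.1, the algorithm stops at the latest when $\tau_i$ is first at most $1$. Each decrement is less than $1$, so $\tau_i$ is positive whenever it is used. This gives the bound on the number of rounds.

The failure probability is controlled by the next lemma.

**Lemma 3.1.** *Let $w$ be a distribution on keys, and let $D^s$ be a distribution for each $s$ in its support. Let $\gamma>0$, $a=\gamma^2/2$, $\tau>a$ and $\rho=\rho_\tau(w)$. Suppose that for every distribution $Q$,*
$$\Pr_{s\sim w}[\Delta(D^s,Q)>\gamma]\ge2\rho.\tag{2}$$
*Let $Y=\sum_sw[s]D^s$, and let $w_y[s]=w[s]D^s[y]/Y[y]$ be the posterior after observing $y$. Then*
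$$\mathbb E_{y\sim Y}\big[\rho_{\tau-a}(w_y)\big]\le\rho.$$

*Proof.* Throughout, $s$ ranges over the support of $w$, and $y$ over the support of $Y$. Put $x_s=w[s]/\rho$ and $A=\{s:g(x_s)\le\tau x_s\}$. For nonnegative vectors $z$ define
$$F(z)=\sum_{s\in A}g(z_s)+\tau\sum_{s\notin A}z_s.$$
The definition of $\rho$ says that $F(x)=\tau$. In particular,
$$\sum_{s\notin A}x_s\le1.\tag{3}$$

Let $r_y=\rho_{\tau-a}(w_y)$ and $z^y=w_y/r_y$. The definition of $r_y$ gives
$$F(z^y)\ge\sum_s\min\{g(z^y_s),(\tau-a)z^y_s\}=\tau-a.\tag{4}$$

We will average (4) over a tilted version of $Y$. Let $\bar r=\mathbb E_{y\sim Y}[r_y]$ and $\kappa=\rho/\bar r$, so that our goal is $\kappa\ge1$. Define the distribution $Q[y]=Y[y]r_y/\bar r$. It has the same support as $Y$, and
$$z^y_s=x_su^y_s,\qquad\text{where }u^y_s=\frac{\kappa D^s[y]}{Q[y]}.$$
For every $s$ we have $\mathbb E_{y\sim Q}[u^y_s]=\kappa$. By part 2 of Claim 2.1 we also have $\mathbb E_{y\sim Q}[(\sqrt{u^y_s}-1)^2]\ge\Delta(D^s,Q)^2$.

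Now apply part 1 of Claim 2.1 to each $s\in A$, and average (4) over $y\sim Q$. This gives
$$\tau-a\ \le\ \tau+(\kappa-1)M-\frac12\sum_{s\in A}\min\{x_s,1\}\,\Delta(D^s,Q)^2,\tag{5}$$
where $M=\sum_{s\in A}x_sg'(x_s)+\tau\sum_{s\notin A}x_s>0$.

Let $B=\{s\in A:\Delta(D^s,Q)>\gamma\}$. By (2) and (3), $\sum_{s\in B}x_s\ge1$, and therefore $\sum_{s\in B}\min\{x_s,1\}\ge1$. The quantity subtracted in (5) is thus at least $\gamma^2/2=a$. Hence $(\kappa-1)M\ge0$. □

Suppose that $\mathcal L$ does not stop at time $i$. Then $2\rho_i<1$ and $\tau_i>1$. We claim that (2) holds for $w=G_i$ and $\gamma=\varepsilon/2$. Otherwise, for some $Q$, the keys $s$ with $\Delta(D_i^s,Q)\le\varepsilon/2$ have weight more than $1-2\rho_i>0$. By the triangle inequality, any one of them could serve as $h$ in Step 2.

Lemma 3.1 therefore gives $\mathbb E[\rho_{i+1}\mid p_0,\dots,p_i]\le\rho_i$ whenever $\mathcal L$ continues. Let $\sigma$ be the time at which $\mathcal L$ stops. Then $\rho_{\min\{i,\sigma\}}$ is a supermartingale, and $\sigma$ is bounded. Since $G=\mathbb E[G_0]$, parts 3 and 2 of Claim 3.1 give
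$$\mathbb E[\rho_\sigma]\le\mathbb E[\rho_0]\le\rho_{\tau_0}(G)\le\delta/2.$$
Conditioned on the public states up to time $\sigma$, the key has distribution $G_\sigma$, so $\mathcal L$ fails with probability at most $2\rho_\sigma$. Its overall failure probability is at most $\delta$. □

## 4 Efficient Learning and One-Way Functions

In this section $\varepsilon$, $\delta$ and $T$ are functions of $n$ computable in time $\mathrm{poly}(n)$, and $1/\varepsilon$, $1/\delta$ and $T$ are polynomially bounded. We fix an efficient ACD, and encode the key and each of $p_0,\dots,p_{T+1}$ by $\ell=\mathrm{poly}(n)$ bits.

Call a distribution on $\{0,1\}^\ell$ *explicit* if it is given by a circuit that maps each prefix to the probability, a dyadic rational, that the next bit is $1$. From the circuit one can sample the distribution and compute its probabilities exactly.

### 4.1 Two Estimation Lemmas

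In this subsection we assume that almost one-way functions do not exist, and the conclusions hold for all large $n$. Lemma 2.1 is invoked only once. Consequently, if we assume only that one-way functions do not exist, all the conclusions hold together for infinitely many $n$.

**Lemma 4.1.** *For every inverse polynomial $\eta$ there is a PPTM with the following property. Given $p_0,\dots,p_i$ with $i\le T$, it outputs an explicit distribution $\tilde G_i$ and a circuit describing an explicit distribution $\tilde D_i^s$ for each $s\in\{0,1\}^\ell$. For every $i\le T$, the error*
$$e_i=\Delta(\tilde G_i,G_i)+\sum_sG_i[s]\,\Delta(\tilde D_i^s,D_i^s)$$
*has expectation at most $\eta$, over the public states and the coins of the machine.*

*Proof.* Let $f$ take as input indices $0\le i\le T$ and $0\le j<2\ell$, together with coins for $T+1$ rounds of the ACD. We round the ranges of the indices up to powers of two, and on the extra indices $f$ outputs only the indices. On the others it outputs
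$$v=(1^n,\ i,\ j,\ p_0,\dots,p_i,\ \text{the first }j\text{ bits of }s_0p_{i+1}).$$
Let $q^*(v)$ be the conditional probability, given $v$, that bit $j+1$ of $s_0p_{i+1}$ is $1$.

Apply Lemma 2.1 to $f$. Let $q(v)$ be the probability that this bit is $1$ when it is recomputed from the coins returned by $\mathcal M(v)$. The indices appear in $v$ and take polynomially many values. So by making the inversion error small enough, we obtain $\mathbb E|q(v)-q^*(v)|\le\eta/(4\ell)$ for each fixed pair $(i,j)$.

Choose $m$ independent random tapes for $\mathcal M$, where $m\ge(4\ell/\eta)^2$ is a power of two. Let $\tilde q(v)$ be the fraction of these tapes on which the bit is $1$. With the tapes wired in, $\tilde q$ is a circuit. For every $v$, the expectation of $|\tilde q(v)-q(v)|$ over the tapes is at most $m^{-1/2}$. Hence $\mathbb E|\tilde q(v)-q^*(v)|\le\eta/(2\ell)$ for each $(i,j)$.

Use $\tilde q$ with $j<\ell$ to define $\tilde G_i$, and with $j\ge\ell$ to define $\tilde D_i^s$. Coupling bit by bit shows that the distance between two distributions on strings is at most the sum of the expected differences of their next-bit probabilities, with prefixes drawn from either one of them. We draw the prefixes from the true distributions and sum over the $2\ell$ values of $j$. This gives $\mathbb E[e_i]\le\eta$. □

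We next estimate the two quantities that the stopping rule compares. Put
$$\tau_i=\frac{\varepsilon^2(T-i)}{128},\qquad\rho_i=\rho_{\tau_i}(G_i),\qquad d_i(\gamma)=\Pr_{s,s'\sim G_i}[\Delta(D_i^s,D_i^{s'})>\gamma],$$
where $s$ and $s'$ are independent. Fix the inverse polynomials
$$\xi=\frac\delta{16},\qquad\zeta=\frac1{12(1+\tau_0)},\qquad\nu=\frac{\varepsilon\xi\zeta}{200}.$$

**Lemma 4.2.** *There is a PPTM that, given $p_0,\dots,p_i$, outputs $\tilde G_i$, $\{\tilde D_i^s\}$ and numbers $\hat d_i,\hat\rho_i$. With probability at least $1-\xi$, its outputs satisfy, for all $i<T$,*
$$e_i\le\nu,\qquad d_i(\varepsilon/2)-\xi\le\hat d_i\le d_i(\varepsilon/4)+\xi,\qquad\rho_i\le\hat\rho_i\le4\rho_i+\xi.\tag{6}$$

*Proof.* Use Lemma 4.1 with $\eta=\nu\xi/(2T)$. By Markov's inequality, $e_i\le\nu$ for all $i<T$ except with probability $\xi/2$. Suppose now that $e_i\le\nu$. Each estimate below is an empirical mean of polynomially bounded variables, needed to inverse-polynomial accuracy. By Hoeffding's inequality, polynomially many samples make the total probability of an inaccurate $\hat d_i$ or $\hat\rho_i$ at most $\xi/2$.

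**Estimating the disagreement.** For explicit $P$ and $Q$ we can estimate
$$\Delta(P,Q)=\mathbb E_{y\sim P}\big[\max\{0,1-Q[y]/P[y]\}\big].$$
In one trial, draw $s,s'\sim\tilde G_i$ and estimate $\Delta(\tilde D_i^s,\tilde D_i^{s'})$ to within $\varepsilon/16$, with failure probability $\nu$. Call the trial positive if the estimate exceeds $3\varepsilon/8$.

Replacing $\tilde G_i$ by $G_i$ changes the probability of a positive trial by at most $2\nu$. For $s,s'\sim G_i$, both $\tilde D_i^s$ and $\tilde D_i^{s'}$ are within $\varepsilon/32$ of the true distributions, except with probability $64\nu/\varepsilon$. Outside these failure events the estimate is within $\varepsilon/8$ of $\Delta(D_i^s,D_i^{s'})$. Since $3\nu+64\nu/\varepsilon\le\xi/2$, a trial is positive with probability between $d_i(\varepsilon/2)-\xi/2$ and $d_i(\varepsilon/4)+\xi/2$. Let $\hat d_i$ estimate this probability to within $\xi/2$.

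**Estimating the threshold.** Write $\tau=\tau_i$ and $\rho=\rho_i$. For $x=G_i[s]/\rho$ we have $x\le1/\rho$, and so
$$g(x)-g(x/2)\ge\frac{x}{2(1+x)}\ge\frac{G_i[s]}4.$$
Also $x-x/2\ge G_i[s]/2$. It follows that $\psi_\tau(x)-\psi_\tau(x/2)\ge G_i[s]/(4(1+\tau))$. Summing over $s$ gives
$$\Psi_\tau(G_i,2\rho)\le1-3\zeta.\tag{7}$$

Let $r$ range over $1,\frac12,\frac14,\dots,r_{\min}$, where $\xi/4<r_{\min}\le\xi/2$. Since $\psi_\tau$ is $1$-Lipschitz, $\Psi_\tau(\tilde G_i,r)$ is within $2\nu/r\le\zeta/2$ of $\Psi_\tau(G_i,r)$. Moreover,
$$\Psi_\tau(\tilde G_i,r)=\mathbb E_{s\sim\tilde G_i}\left[\frac{\psi_\tau(\tilde G_i[s]/r)}{\tilde G_i[s]}\right].$$
The variable in brackets lies in $[0,1/r]$ and can be computed to any inverse-polynomial precision. So we can estimate $\Psi_\tau(G_i,r)$ to within $\zeta$.

Say that $r$ passes if its estimate is at least $1-\zeta$. Every $r\le\rho$ passes, and by (7) no $r\ge2\rho$ passes. Let $\hat\rho_i$ be twice the largest passing $r$, or $2r_{\min}$ if none passes. Then $\rho\le\hat\rho_i\le4\rho+\xi$. □

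### 4.2 The Equivalence

**Theorem 4.1.** *The following are equivalent.*

1. *Almost one-way functions do not exist.*
2. *For every efficient ACD, with key distributions $G^{(n)}$, and all $\varepsilon,\delta,T$ as above with*
$$T\ge256\,K_{\delta/64}(G^{(n)})/\varepsilon^2,$$
*some polynomial-time algorithm $(\varepsilon,\delta)$-learns the ACD in $T$ rounds for all large $n$, and outputs an explicit distribution.*

*The equivalence also holds with "one-way functions" in the first statement and "infinitely many $n$" in the second.*

*Proof.* That 2 implies 1 is the argument of [12]. An almost one-way function yields a pseudorandom function $f_s$, with $n$-bit keys and outputs, that no PPTM breaks for all large $n$ [6, 5]. Take $p_i=(i,f_{s_0}(i))$. A learning algorithm with $\varepsilon=\delta=1/2$ would predict a new value of $f_{s_0}$ with probability at least $1/4$. By (1), the resistance here is $O(n)$, so a polynomial $T$ is allowed in statement 2. The argument for standard one-way functions is the same.

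For the other direction we use the following algorithm.

**The efficient learning algorithm $\mathcal L$.** For $i=0,1,2,\dots$:

1. Run the machine of Lemma 4.2 on $p_0,\dots,p_i$.
2. If $\tau_i\le1$ or $\hat d_i\le4\hat\rho_i+\xi$, draw $h\sim\tilde G_i$, output $\tilde D_i^h$ and stop.
3. Otherwise observe $p_{i+1}$.

It runs in polynomial time and stops by time $T-1$.

Call time $i$ *accurate* if (6) holds for $i$. Let $\mathcal F_i$ consist of $p_0,\dots,p_i$ and the coins used in Step 1 up to time $i$. It determines whether time $i$ is accurate and whether $\mathcal L$ stops then. These coins are independent of the ACD. So, given $\mathcal F_i$, the key and the next public state are still described by $G_i$ and $D_i^s$.

**When $\mathcal L$ continues at an accurate time.** By (6), $d_i(\varepsilon/4)>4\rho_i$. For any $Q$, the triangle inequality gives
$$d_i(\varepsilon/4)\le2\Pr_{s\sim G_i}[\Delta(D_i^s,Q)>\varepsilon/8].$$
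So Lemma 3.1 applies with $\gamma=\varepsilon/8$ and $a=\varepsilon^2/128$. It gives $\mathbb E[\rho_{i+1}\mid\mathcal F_i]\le\rho_i$.

**When $\mathcal L$ stops at an accurate time.** Here $d_i(\varepsilon/2)\le16\rho_i+6\xi$. If $\tau_i\le1$ this holds because $\rho_i=1$, and otherwise it follows from (6). At a cost of $\nu$ we may regard $h$ as drawn from $G_i$, independently of $s_0$. Then $\Delta(D_i^h,D_i^{s_0})\le\varepsilon/2$ except with probability $d_i(\varepsilon/2)$, and $\Delta(\tilde D_i^h,D_i^h)\le\varepsilon/2$ except with probability $2\nu/\varepsilon$. The failure probability given $\mathcal F_i$ is therefore at most $16\rho_i+7\xi$.

**The total failure probability.** Let $\sigma$ be the first time that is inaccurate or at which $\mathcal L$ stops. By the first case, $\rho_{\min\{i,\sigma\}}$ is a supermartingale. Since $\tau_0\ge2K_{\delta/64}(G^{(n)})$, Claim 3.1 gives $\mathbb E[\rho_\sigma]\le\mathbb E[\rho_0]\le\delta/32$. Time $\sigma$ is inaccurate with probability at most $\xi$. Hence $\mathcal L$ fails with probability at most
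$$\xi+16\cdot\frac\delta{32}+7\xi=\delta.\qquad\square$$

## A A Matching Lower Bound

We divide the keys into blocks and let Bob use one block at a time. If his key is in the current block, he answers a public challenge with a slightly biased bit. Otherwise he answers with a fair bit. Eve cannot stop safely while the current block remains plausible, and we show that it remains plausible for many rounds.

**Theorem A.1.** *Let $\varepsilon\le1/16$, $\delta\le1/1000$ and $\max_sG[s]\le1-100\delta$. There is an ACD with key distribution $G$ that cannot be $(\varepsilon,\delta)$-learned in fewer than $K_{500\delta}(G)/(2304\varepsilon^2)$ rounds.*

*Proof.* Let $\theta=3\delta$, and let $\beta$ be the power of two with $4\varepsilon<\beta\le8\varepsilon$. Note that $\beta\le1/2$. Identify the keys with distinct strings in $\{0,1\}^\ell$.

**The ACD.** The construction uses disjoint sets of keys $B_1,\dots,B_m$, called *blocks*, each with $G[B_j]\ge4\theta$. It also uses positive integer *budgets* $t_1,\dots,t_{m-1}$. Both are chosen below. In each round at most one block is *active*, and $B_m$ is never active.

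The secret state is always $s_0$, and the public state is $p_i=(c_1,y_1,\dots,c_i,y_i,c_{i+1})$. The challenges $c_i\in\{0,1\}^\ell$ are fresh uniform strings. The answer $y_i\in\{-1,1\}$ has mean $\beta f_i(s_0)$, where
$$f_i(s)=\begin{cases}(-1)^{\langle c_i,s\rangle}&\text{if $s$ is in the block active in round $i$,}\\0&\text{otherwise.}\end{cases}$$
Define the *score* of a key by
$$W_i(s)=G[s]\prod_{k\le i}\big(1+\beta f_k(s)y_k\big).$$
The score of a set is the sum of the scores of its keys.

The blocks $B_1,\dots,B_{m-1}$ become active in order. Block $B_j$ is retired as soon as it has been active for $t_j$ rounds or its score is below $2\theta$. Thus the block active in round $i$ is determined by $c_1,y_1,\dots,c_{i-1},y_{i-1}$.

In the *null experiment*, written $\Pr_0$, the answers are replaced by independent fair bits. For every key $s$ and every value $p$ of the public state,
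$$\Pr[s_0=s,\ p_i=p]=\Pr\nolimits_0[p_i=p]\cdot W_i(s).\tag{8}$$
Call a round *contested* if it has an active block whose score at the start of the round is at least $2\theta$.

**Claim A.1.** *If, in the null experiment, rounds $1,\dots,T+1$ are all contested with probability at least $1/2$, then no $T$-round algorithm $(\varepsilon,\delta)$-learns the ACD.*

*Proof.* Fix the algorithm's coins. Suppose that it stops after $p_i$ with output $Q$, and that round $i+1$ is contested. For one of the two signs, the keys on which $f_{i+1}$ takes that sign have score at least $\theta$. The keys in $B_m$ also have score at least $\theta$, and $f_{i+1}$ vanishes on them. The distributions $D_i^s$ for these two kinds of keys are at distance $\beta/2>2\varepsilon$. So $Q$ fails for a set of keys of score at least $\theta$. Summing (8) over the states at which the algorithm stops shows that it fails with probability at least $\theta/2>\delta$. □

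**Claim A.2.** *Let $B$ be a block with $z=G[B]\ge4\theta$. In the null experiment, let $Z_k$ be its score after $k$ active rounds, ignoring retirement. Then*
$$\Pr\nolimits_0\Big[\min_{k\le t}Z_k<2\theta\Big]\le\min\left\{\frac{2\theta}z\,e^{2\beta^2t},\ \ \frac4{z^2}\,e^{\beta^2t}\sum_{s\in B}G[s]^2\right\}.$$

*Proof.* Write $Z_k=\sum_{s\in B}G[s]L_k(s)$. Here $L_k(s)$ is a product of $k$ factors $1+\beta(-1)^{\langle c,s\rangle}y$, with independent uniform pairs $(c,y)$. So $Z_k$ is a positive martingale with mean $z$.

By convexity, $1/Z_t\le z^{-2}\sum_{s\in B}G[s]/L_t(s)$. Also $\mathbb E_0[1/L_t(s)]=(1-\beta^2)^{-t}\le e^{2\beta^2t}$. Doob's maximal inequality for the submartingale $1/Z_k$ gives the first bound.

For $s\ne s'$, the product $(-1)^{\langle c,s\rangle}(-1)^{\langle c,s'\rangle}$ has mean zero. Hence $\mathbb E_0[L_t(s)L_t(s')]$ equals $1$ for $s\ne s'$, and equals $(1+\beta^2)^t$ for $s=s'$. The variance of $Z_t$ is therefore at most $e^{\beta^2t}\sum_{s\in B}G[s]^2$. Falling below $2\theta$ requires a deviation of more than $z/2$, so the maximal inequality for $(Z_k-z)^2$ gives the second bound. □

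**Choosing the blocks.** Let $b=100\delta$, and list the keys in nonincreasing order of weight. As long as the remaining keys weigh at least $b$, remove the shortest prefix of weight at least $b$ and make it the next block. The keys left at the end weigh less than $b$.

A block is *heavy* if it is a single key of weight at least $b$. The other blocks are *light*, and each weighs less than $2b$. The heavy blocks come first. There are $m\ge2$ blocks, because $\max_sG[s]\le1-b$ and $b\le1/10$.

Let $z_j=G[B_j]$, and let $\mu_j$ be the largest weight of a key in $B_j$. Set
$$\lambda_j=\max\Big\{\ln\frac{z_j}{8\theta},\ \ln\frac{z_j}{16\mu_j}\Big\},\qquad t_j=\Big\lceil\frac{\lambda_j}{2\beta^2}\Big\rceil.$$
Since $8\theta\le b/4$ and $z_j\ge b$, we have
$$\lambda_j\ge\ln\frac{4z_j}b\ge\ln4,\qquad\ln\frac b{\mu_j}\le\lambda_j+\ln16\le3\lambda_j.\tag{9}$$

Apply Claim A.2 to $B_j$ with $t=t_j-1$, using $\sum_{s\in B_j}G[s]^2\le\mu_jz_j$. In the null experiment, $B_j$ is retired before using its whole budget with probability at most
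$$e^{\lambda_j}\min\{2\theta/z_j,\ 4\mu_j/z_j\}=1/4.$$
So the expected unused budget is at most a quarter of the total. By Markov's inequality, with probability at least $1/2$ at least half of the total budget is used. Every round that has an active block is contested. Claim A.1 now shows that any $(\varepsilon,\delta)$-learning algorithm needs
$$T\ge\frac12\sum_{j<m}t_j\ge\frac1{256\varepsilon^2}\sum_{j<m}\lambda_j\tag{10}$$
rounds.

**Comparing with the resistance.** Let $A$ be the union of all heavy blocks and of the light blocks $B_j$ with $j\le m-2$. The keys outside $A$ weigh less than $2b+2b+b=500\delta$. Hence $K_{500\delta}(G)\le\sum_{s\in A}g(G[s]/b)$. We bound this sum block by block, using (1) and (9).

- A heavy block $B_j$ with $j<m$ contributes at most $1+\ln(2z_j/b)\le2\lambda_j$.
- If $B_m$ is heavy, it contributes no more than $B_{m-1}$, and so at most $2\lambda_{m-1}$.
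- In a light block $B_j$ with $j\le m-2$, every key weighs at least $\mu_{j+1}$, and $\mu_{j+1}<b$. The block contributes at most $2\big(1+\ln(2b/\mu_{j+1})\big)\le2(1+\ln2+3\lambda_{j+1})\le9\lambda_{j+1}$.

Heavy blocks are charged to heavy blocks, and light blocks to light ones. So each $\lambda_j$ with $j<m$ is charged at most nine times, and $K_{500\delta}(G)\le9\sum_{j<m}\lambda_j$. Together with (10), this proves the theorem. □

**Theorem A.2.** *For uniform keys in $\{0,1\}^\ell$, the lower bound in part 1 of Corollary 1.1 holds for an ACD whose first $t$ rounds can be sampled in time $\mathrm{poly}(\ell,t,1/\varepsilon,1/\delta)$.*

*Proof.* Let $N=2^\ell$. If $N\le\delta^{-4}$, the sampler above can compute all the scores exactly in polynomial time. The budgets need only be computed from below to within a constant factor.

If $N>\delta^{-4}$, the required bound is $\Omega(\ln N/(\delta\varepsilon^2))$. Let $z$ be the power of two in $[4\theta,8\theta)$. Divide the keys into $m=1/z$ blocks according to their first $\log_2m$ bits. Keep each of $B_1,\dots,B_{m-1}$ active for exactly $t'=\lceil\ln N/(4\beta^2)\rceil$ rounds, regardless of the scores. The sampler now computes only a prefix and an inner product.

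Apply the second bound of Claim A.2 with $t=t'-1$, and sum over the blocks. In the null experiment, the probability that one of the first $(m-1)t'$ rounds is not contested is at most $4z^{-2}N^{-3/4}\le\delta/36<1/2$. Claim A.1 did not use the retirement rule. It shows that any learning algorithm needs $(m-1)t'=\Omega(\ln N/(\delta\varepsilon^2))$ rounds. □

## B Evaluating the Resistance

*Proof of Corollary 1.1.* **Part 1.** The expression in square brackets equals $V=Ng(1/(N\delta))$. For any $G$ on $N$ keys, concavity gives $K_{\delta/4}(G)\le Ng(4/(N\delta))\le4V$. For uniform $G$, a set of weight at least $1-500\delta$ contains at least $N/2$ keys. So
$$K_{500\delta}(G)\ge\frac N2\,g\Big(\frac1{500N\delta}\Big)\ge\frac V{1000}.$$
Theorem 1.1 gives the first formula.

For the second formula, rounding $1/\delta$ up to an integer changes $V$ by at most a factor of $2$. After rounding, let $k=\min\{N,1/\delta\}$ and $u=N+1/\delta$. Then $V=k\ln\frac uk+(u-k)\ln\frac u{u-k}$. Both $V$ and $\ln\binom uk$ lie between $k\ln(u/k)$ and $k\ln(eu/k)$, and $u/k\ge2$.

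**Part 2.** If some key weighs more than $1-\delta$, the algorithm can guess it at once. Otherwise put $\delta'=\delta/4$. By (1), a key of weight $w\le1/2$ satisfies
$$\delta'g(w/\delta')\le w\big(1+\ln(1/w)\big)\le3w\ln(1/w).$$
At most one key weighs more than $1/2$, and it contributes at most $1+\ln(1+1/\delta')=O(\ln(1/\delta))$ to $K_{\delta'}(G)$. If there is such a key, its weight lies in $(1/2,1-\delta]$, so $H(G)\ge\delta\ln(1/\delta)$. In either case $K_{\delta/4}(G)=O(H(G)/\delta)$.

**Part 3.** We have $c_\alpha j^{-\alpha}\le G[j]\le j^{-\alpha}$ for a constant $c_\alpha>0$. Hence
$$K_{\delta/4}(G)\le\int_0^\infty g(4u^{-\alpha}/\delta)\,du=(4/\delta)^{1/\alpha}\int_0^\infty g(v^{-\alpha})\,dv.$$
The last integral is finite by (1), since $\alpha>1$.

In the other direction, $\Omega_\alpha(\delta^{-1/\alpha})$ keys weigh more than $500\delta$. None of them can be discarded in the definition of $K_{500\delta}(G)$, and each contributes at least $g(1)>1$. Finally, $G[1]\le1/(1+2^{-\alpha})\le1-100\delta$ for small $\delta$, so Theorem 1.1 applies. □
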